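```latex
\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\Ord}{\mathfrak{S}}
\newcommand{\Reg}{\mathfrak{R}}

\begin{document}

\title{Cost-optimal Sequential Testing under Unmeasured Confounding:
Generic Identification from the Order of the Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing policies are usually learned from clinical records by assuming that each test was ordered on the basis of recorded information alone. We show that this assumption can be relaxed, up to a sharp limit, when the records retain the order of the tests. Consider $M$ tests, a binary outcome, and patients who receive at least one test. Clinicians may act on an unrecorded variable with $k$ levels, whose joint law with the tests and the outcome is unrestricted. If $k<M!$ and the tests have $q>(k+2)^2$ levels, then for almost every parameter value the joint law of tests and outcome is a rational function of the observed law. The cost-optimal policy is then identified and can be learned with regret $O_p(n^{-1/2})$. No proxy, external instrument or conditional independence among the tests is needed. Conversely, if $k\ge M!$, $M\ge3$ and $q\ge4(M!+1)^2$, the law is unidentified for almost every parameter value. Identification for $k<M!$ extends to a residual set of models with continuous tests. For $k\le(M-1)!$ we give an explicit spectral estimator whose error is controlled by two observable condition numbers. It applies generically to as few as three binary tests with a binary confounder.
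\end{abstract}

\section{Introduction}

A patient with suspected cancer may be offered a blood test, a urine test and an imaging study before a biopsy. Each measurement has a cost, and its value depends on the results already in hand. A good policy therefore chooses the tests one at a time and stops when the next one is not worth its price. Such a policy usually has to be learned from routine records, which contain only the tests that a clinician chose to order.

\citet{cai2025} learn individualized testing rules from complete data. \citet{zhou2026} develop COST-Q, a doubly robust Q-learning method for incomplete records. It relies on sequential missingness at random (MAR), under which each order depends only on the recorded history \citep{robins1997}. But clinicians also see and examine the patient, and much of what they learn is never coded. The ordering of a test is known to carry prognostic information of its own \citep{agniel2018}. Double robustness does not help here, because it protects against a wrong working model and not against an omitted variable.

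The known remedies either settle for a weaker conclusion or require further structure. Sensitivity analysis gives bounds on the value of a policy \citep{namkoong2020}. \citet{vonkleist2023} allow nonignorable missingness when a separately assumed missing-data model identifies the required distributions. \citet{wang2026} targets the value of a test among the patients for whom it was recorded. Latent ignorability \citep{frangakis1999,harel2009} lets missingness depend on a hidden variable, and is the kind of assumption we make. Existing identification results for such models use parametric components \citep{miao2016}, conditional independence of the measurements given the hidden variable \citep{ma2021,sportisse2021}, or conditional independence of the missingness indicators \citep{xie2026}. The last two are poorly suited to sequential testing, where biomarkers are correlated and each order responds to earlier results. Proximal methods \citep{kuroki2014,miao2018,tennenholtz2020} need two proxies of the confounder that satisfy exclusion restrictions.

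Our starting point is a feature stressed by \citet{zhou2026}: different acquisition paths can end in the same information state. We show that this redundancy can remove confounding. Since testing does not change the patient, the $M!$ orders in which $M$ tests can be acquired give $M!$ differently weighted views of the same hidden subpopulations. Moreover, the weight of an order cannot depend on the result of its last test. These two facts turn out to be enough.

In this paper we determine how much confounding they can remove. For a binary outcome, $M\ge3$ tests with sufficiently many levels, and patients who receive at least one test, the joint law of tests and outcome is generically identified \emph{if and only if the confounder has fewer than $M!$ levels} (Theorems~\ref{thm:id} and~\ref{thm:nonid}). Sequential MAR is the case of one level; three tests tolerate $5$ levels, and four tolerate $23$. Within each level, both the distribution of the data and the clinician's adaptive strategy are unrestricted. We also treat continuous tests and give estimators with regret guarantees. To our knowledge, test order has not previously been shown to identify this law under confounding.

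Three ideas are borrowed. Generic identifiability is meant in the sense of \citet{allman2009}, although their tensor method needs conditional independence and does not apply. Recovering a hidden subspace from a rank condition is familiar from proximal inference. Differentiating a polynomial relation among generic observations comes from rigidity theory \citep{connelly2005}. The main new step is Proposition~\ref{prop:rigid}, which shows that the subspaces recovered at different test results fit together in only one way.

\section{Method}

\subsection{Problem setup}

There are $M\ge2$ tests with results $X=(X_1,\dots,X_M)$, an outcome $Y\in\{0,1\}$ that is always observed, and an unrecorded variable $U\in[k]=\{1,\dots,k\}$. Unless stated otherwise, $X\in\cX=[q]^M$. Baseline covariates are suppressed; all statements can be read within a baseline stratum. The population consists of patients who receive at least one test. As in \citet{zhou2026}, ordering a test changes neither $X$ nor $Y$.

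A \emph{path} $\sigma$ is a sequence of distinct tests, and $x_\sigma$ denotes their results. The clinician follows a nonempty path $S=(S_1,S_2,\dots)$ and then stops. We observe $n$ independent copies of the record $(S,X_S,Y)$.

\begin{assumption}[Latent sequential MAR]\label{as:lmar}
For every path $\sigma$, including the empty one, and every test $j\notin\sigma$,
\[
\Pr(\text{the next test is }j\mid S\text{ begins with }\sigma,\,X=x,\,Y=y,\,U=u)=\pi_u(j\mid\sigma,x_\sigma).
\]
\end{assumption}

We consider two models. In the \emph{path-wise} model the propensities $\pi_u$ are arbitrary. In the \emph{state-wise} model they depend on the tests done so far and on their results, but not on their order. Every result below holds in each of the two models. Let
\[
P_u(x,y)=\Pr(U=u,X=x,Y=y),\qquad P=(P_1,\dots,P_k)^\top .
\]
The parameter $\theta=(P,\pi)$ ranges over a compact polytope $\Theta_k$, which includes the models with fewer than $k$ levels. ``Almost every'' refers to Lebesgue measure on $\Theta_k$. In particular, almost every $\theta$ satisfies positivity. No restriction is placed on $P$: the variable $U$ may be associated with the outcome and with results not yet seen.

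Dropping an argument of $P_u$ denotes marginalization. The law of the record is equivalent to the collection $F$ of probabilities
\begin{equation}\label{eq:F}
F_\sigma(x_\sigma,y)=\Pr(S\text{ begins with }\sigma,\,X_\sigma=x_\sigma,\,Y=y)=\sum_{u=1}^k e_{\sigma,u}(x)P_u(x_\sigma,y)
\end{equation}
over nonempty paths $\sigma$, where $e_{\sigma,u}(x)=\prod_t\pi_u(\sigma_t\mid\sigma_{<t},x_{\sigma_{<t}})$. Our target is the law $T$ of $(X,Y)$. We split it according to the first test:
\[
T=\sum_{j=1}^M T_j,\qquad T_j(x,y)=\Pr(S_1=j,X=x,Y=y)=\sum_u\pi_u(j\mid\emptyset)P_u(x,y).
\]

\subsection{Optimal policy and contrast functions}

A policy $\mathbf d$ acquires tests adaptively, without access to $U$, and ends with a prediction in $[0,1]$. Its value $\mathcal V(\mathbf d)$ is the expected squared error plus the expected cost, where test $j$ costs $c_j\ge0$. Put $C=\sum_jc_j$. For a set $B$ of acquired tests let $m_B=\EE(Y\mid X_B)$. Backward induction gives the contrasts and optimal continuation values
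\begin{align*}
\Delta_{j\mid B}&=c_j+\EE(Q_{B\cup\{j\}}\mid X_B)-m_B(1-m_B),\\
Q_B&=m_B(1-m_B)+\min\Big\{0,\min_{j\notin B}\Delta_{j\mid B}\Big\}.
\end{align*}
The optimal policy $\mathbf d^*$ orders the test with the most negative contrast. If no contrast is negative, it stops and predicts $m_B$. The regret of $\mathbf d$ is $\Reg(\mathbf d)=\mathcal V(\mathbf d)-\mathcal V(\mathbf d^*)$. All these quantities are determined by $T$ and the costs.

COST-Q fits its prediction models using identities such as $\EE(Y\mid X_j,S_1=j)=\EE(Y\mid X_j)$. For $k\ge2$ this is a nontrivial polynomial condition on $\theta$, so it fails almost everywhere. We instead estimate $T$. Given an estimate $\widehat T$, let $\widehat{\mathbf d}$ be the policy obtained by backward induction under its normalized positive part.

\subsection{Estimation strategy}

\subsubsection{What the order reveals}

Let $\Ord$ be the set of the $M!$ complete paths, which we call \emph{orders}. Let $A(x)$ be the $M!\times k$ matrix with entries $A_{\sigma,u}(x)=e_{\sigma,u}(x)$. For complete records, \eqref{eq:F} reads
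\begin{equation}\label{eq:AP}
\big(F_\sigma(x,y)\big)_{\sigma\in\Ord}=A(x)P(x,y).
\end{equation}
At a single $x$ this says little, since $A(x)$ and $P(x,y)$ are both unknown. Call $\ell_j(x)=\{x':x'_{-j}=x_{-j}\}$ the \emph{line} through $x$ in direction $j$. A row of $A$ whose order ends with $j$ is constant along every line in direction $j$. We show that, for $k<M!$, this constraint generically determines the linear span of the functions $P_1,\dots,P_k$. Each $T_j$ lies in this span, and its $(X_j,Y)$-marginal $F_{(j)}$ is observed. This determines $T_j$.

\subsubsection{A spectral estimator}\label{sec:spec}

When $k\le(M-1)!$ the span can be found by linear algebra. Here each test may take values in $[q]$ or in $[0,1]$. We regard $P_u$, $F_\sigma$ and $T$ as densities, assumed bounded, with respect to uniform probability measures. Norms of functions are $L_2$ norms.

\paragraph{Step 1: Local subspaces.} For a test $j$ and a value $z$ of $x_{-j}$, let $\bF_j(z)$ be the linear map whose $(M-1)!$ columns are the functions $(x_j,y)\mapsto F_\sigma(x_j,z,y)$, for the orders $\sigma$ ending with $j$. Let $\Pi_j(z)$ be the orthogonal projection onto its $k$ leading left singular functions. Applying $\Pi_j(z)$ on each line defines a projection $\Pi_j$ on functions of $(x,y)$.

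\paragraph{Step 2: Combining the subspaces.} Let $\Gamma_jf$ be the $(X_j,Y)$-marginal of $f$, and set
\[
\cL_jf=\big((I-\Pi_1)f,\dots,(I-\Pi_M)f,\ \Gamma_jf\big).
\]
Replacing $F$ by an estimate $\widehat F$ throughout, define
\begin{equation}\label{eq:spec}
\widehat T_j=\arg\min_f\big\|\widehat\cL_jf-(0,\dots,0,\widehat F_{(j)})\big\|,\qquad \widehat T=\sum_j\widehat T_j .
\end{equation}
The procedure needs $M$ families of singular value decompositions and $M$ least squares fits. No propensity is estimated.

\section{Theoretical Analysis}

We first locate the threshold for identification and then bound the regret of the learned policy. Assumption~\ref{as:lmar} is in force throughout. Table~\ref{tab:sum} summarizes the results for discrete tests, and all proofs are in the Supplementary Material below.

\begin{table}[h]
\centering
\caption{Conclusions for almost every parameter value.}\label{tab:sum}
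\begin{tabular}{lll}
\toprule
Levels of $U$ & Conditions on the tests & Law of $(X,Y)$\\
\midrule
$k\le(M-1)!$ & $q\ge k$ & identified by the spectral method\\
$k<M!$ & $q>(k+2)^2$ & identified by a rational formula\\
$k\ge M!$ & $M\ge3$, $q\ge4(M!+1)^2$ & not identified\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The identification threshold}

\begin{theorem}[Identification below $M!$]\label{thm:id}
Let $k<M!$ and $q>(k+2)^2$. There are polynomials $D$ and $R_{x,y}$ in the entries of $F$, depending only on $(M,k,q)$ and the model, such that
\begin{equation}\label{eq:rat}
D(F)\,T(x,y)=R_{x,y}(F)\qquad\text{for every }\theta\in\Theta_k\text{ and every }(x,y),
\end{equation}
and $D(F)\ne0$ for almost every $\theta\in\Theta_k$. Moreover, if $k\ge2$, then for almost every $\theta\in\Theta_k$ no parameter in $\Theta_{k-1}$ gives the same $F$.
\end{theorem}

The condition $D(F)\ne0$ involves only the observed law. When it holds, \emph{every} parameter in $\Theta_k$ that fits the data, degenerate or not, gives the same $T$. Hence all of them give the same optimal policies, for every cost vector.

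\begin{theorem}[Failure from $M!$ onward]\label{thm:nonid}
Let $M\ge3$, $k\ge M!$ and $q\ge4(M!+1)^2$. For almost every $\theta\in\Theta_k$ there is $\theta'\in\Theta_k$ with the same law of the record and a different regression function $\EE(Y\mid X)$. If the costs are sufficiently small, depending on $\theta$ and $\theta'$, no procedure has expected regret tending to zero under both.
\end{theorem}

For $M\ge3$ and $q\ge4(M!+1)^2$, the two theorems cover every $k$. With two tests, Theorem~\ref{thm:id} allows only $k=1$, which is sequential MAR. The gain begins with the third test.

Complete records are rare when many tests are available. They are not needed for policies that order only a few tests.

\begin{corollary}[Short records]\label{cor:short}
Let $2\le m\le M$, $k<m!$ and $q>(k+2)^2$. For almost every $\theta\in\Theta_k$, the laws of $(X_B,Y)$ for all $|B|=m$ are determined by the $F_\sigma$ with $|\sigma|\le m$. So is the best policy among those that order at most $m$ tests.
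\end{corollary}

Continuous biomarkers cannot simply be discretized, because clinicians may react to their exact values. We instead evaluate densities on a \emph{grid}, meaning a choice of $q$ distinct values for each test. A \emph{continuous model} has $X\in[0,1]^M$, continuous densities $P_u$ and continuous propensities.

\begin{theorem}[Continuous tests]\label{thm:cont}
Let $k<M!$ and $q=(k+2)^2+1$. There is a polynomial $D_0$ in the values of $(F_\sigma)_{\sigma\in\Ord}$ on a grid with the following property. Suppose that a continuous model satisfies
\begin{enumerate}
\item[(i)] $D_0\ne0$ on a dense set of grids;
\item[(ii)] for each $j$, the $k$ functions $x_j\mapsto P_u(x_j,1)$ are linearly independent.
\end{enumerate}
Then every continuous model with at most $k$ levels and the same law of the record has the same $T$. Among continuous models with strictly positive densities and action probabilities, conditions (i) and (ii) hold on a residual set in the supremum norm.
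\end{theorem}

\subsection{From identification to the learned policy}

\begin{corollary}[Regret below the threshold]\label{cor:regret}
Under the conditions of Theorem~\ref{thm:id}, let $\widehat F$ be the empirical frequencies and $\widehat T(x,y)=R_{x,y}(\widehat F)/D(\widehat F)$. For almost every $\theta$:
\begin{enumerate}
\item $\sqrt n(\widehat T-T)$ is asymptotically normal and $\Reg(\widehat{\mathbf d})=O_p(n^{-1/2})$.
\item If the optimal action is unique in every state, the probability of any wrong testing decision is exponentially small in $n$, and $\Reg(\widehat{\mathbf d})=O_p(n^{-1})$.
\item The smallest $k'$ for which $\widehat F$ is within $n^{-1/3}$ of $F(\Theta_{k'})$ equals $k$ with probability tending to one.
\end{enumerate}
\end{corollary}

The spectral estimator has a finite-sample bound. Writing $s_k$ for the $k$th singular value, let
\[
\kappa=\inf_{j,z}s_k\big(\bF_j(z)\big),\qquad \gamma=\min_j\inf_{\|f\|=1}\|\cL_jf\| .
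\]
Both are functionals of the observed law. Let $\delta$ be the larger of $\sup_{j,z}\|\widehat\bF_j(z)-\bF_j(z)\|_{\rm op}$ and $\max_j\|\widehat F_{(j)}-F_{(j)}\|$.

\begin{theorem}[Error bound for the spectral estimator]\label{thm:spec}
Let $k\le(M-1)!$, with discrete or continuous tests as in Section~\ref{sec:spec}. If $\kappa,\gamma>0$, then $F$ determines $T$ among all models with at most $k$ levels. Whenever $\delta\le\gamma\kappa/(4\sqrt M)$, the estimator \eqref{eq:spec} satisfies
\[
\|\widehat T-T\|\le\frac{2M}{\gamma}\Big(1+\frac{2\sqrt M\,\|T\|}{\kappa}\Big)\delta,
\qquad \Reg(\widehat{\mathbf d})\le(1+C)\,\|\widehat T-T\| .
\]
For discrete tests with $q\ge k$, both $\kappa$ and $\gamma$ are positive for almost every $\theta\in\Theta_k$.
\end{theorem}

Thus the policy inherits the rate at which the observed densities can be estimated. Taking $M=3$ and $k=q=2$ shows that three binary tests generically suffice to remove a binary confounder.

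\section{Discussion and Conclusion}

In a dynamic treatment regime, changing the order of the actions generally changes the patient. In diagnostic testing it does not, and this difference has consequences for identification. For tests with enough levels, the recorded order generically compensates for up to $M!-1$ hidden states, and for $M\ge3$ it cannot compensate for more. This is a reason to keep the sequence of test orders when clinical records are turned into analysis data sets.

The model need not hold exactly. Suppose that the true law of $(S,X,Y)$ is within total variation distance $\varepsilon$ of a fixed model with $D(F)\neq0$. Since $R/D$ is smooth near that point, the asymptotic bias of $\widehat T$ is $O(\varepsilon)$.

The results have limits. They are generic and not uniform: the constants may blow up near $D(F)=0$, for example when two hidden states lead to almost the same ordering behavior. For $(M-1)!<k<M!$ we prove that the formula \eqref{eq:rat} exists, but give no efficient way to compute it. The conditions on $q$ have not been optimized, and the converse is proved only for discrete tests. Finally, the target population excludes patients who were never tested, for whom only $Y$ is observed.

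\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Algebraic preliminaries}

Treat the probabilities $P_u(x,y)$ and the propensities of the chosen model as independent indeterminates, with no normalization. Let $\LL$ be the field of rational functions in them over $\QQ$. The formulas above define $F$, $A$, $T_j$ and $T=\sum_jT_j$ as polynomials. Let $\KK\subset\LL$ be the field generated by the complete-record entries $F_\sigma(x,y)$, $\sigma\in\Ord$. We use two observations repeatedly.

\emph{Relabelling.} Permuting the levels of each test permutes the indeterminates. The resulting automorphism of $\LL$ preserves $\KK$ and sends $A(x)$ to $A(x')$, where $x'$ is the image of $x$.

\emph{Scaling.} Replacing $(P_u,\pi_u(\cdot\mid\emptyset))$ by $(P_u/s_u,\,s_u\pi_u(\cdot\mid\emptyset))$ preserves $F$ and multiplies column $u$ of $A$ by $s_u$. Multiplying $P$ by $s$ multiplies $F$ and $T$ by $s$. Under these operations $\Theta_k$ sweeps out a set with nonempty interior in the space of all indeterminates. Hence a homogeneous polynomial in $F$, or a minor of $A(x)$, that is nonzero in $\LL$ is nonzero at almost every $\theta\in\Theta_k$.

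For a set $\Sigma$ of $k+1$ orders, let $A_\Sigma(x)$ be the corresponding rows of $A(x)$. Let $\lambda^\Sigma(x)$ be the vector of its signed maximal minors, so that $\lambda^\Sigma(x)^\top A_\Sigma(x)=0$.

\begin{lemma}\label{lem:minor}
Every square submatrix of $A(x)$ is nonsingular over $\LL$. In particular, $\lambda^\Sigma(x)$ has nonzero entries and spans the left kernel of $A_\Sigma(x)$. For every nonempty proper subset $\Sigma'\subset\Sigma$ and every $u$,
\[
\sum_{\sigma\in\Sigma'}\lambda^\Sigma_\sigma(x)A_{\sigma,u}(x)\ne0 .
\]
\end{lemma}

\begin{proof}
The entries of a column are distinct monomials, in variables that occur in no other column. So the terms in the expansion of a minor are distinct monomials and cannot cancel. The displayed sum is, up to sign, the determinant of the square matrix obtained from $A_\Sigma(x)$ by splitting column $u$ into two columns, supported on $\Sigma'$ and on $\Sigma\setminus\Sigma'$. This determinant has a nonzero term. The monomial of any such term determines the rows used in the other $k-1$ columns, and therefore determines the term. Again there is no cancellation.
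\end{proof}

\begin{lemma}\label{lem:kernel}
Let $k<M!$, $2q>k(k+1)$ and $|\Sigma|=k+1$. The entries $F_\sigma(x,y)$, $\sigma\in\Sigma$, satisfy a nonzero homogeneous polynomial relation $H$ over $\QQ$. For every $x$, some nonzero multiple of $\lambda^\Sigma(x)$ has entries in $\KK$.
\end{lemma}

\begin{proof}
There are $2(k+1)q^M$ such entries. By \eqref{eq:AP} they are polynomials in the $2kq^M$ entries of $P$ and the $k(k+1)q^{M-1}$ distinct entries of $A_\Sigma$. These number fewer than $2(k+1)q^M$ in total, so a relation exists. Let $H$ be one of least degree. Since $F$ is homogeneous of degree one in $P$, we may take $H$ homogeneous.

Let $\omega_\sigma(x,y)\in\KK$ be the partial derivatives of $H$ evaluated at $F$. By minimality of the degree, they are not all zero. Differentiating the identity $H(F)=0$ with respect to $P_u(x,y)$ gives
\[
\sum_{\sigma\in\Sigma}\omega_\sigma(x,y)A_{\sigma,u}(x)=0\qquad\text{for all }u,x,y .
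\]
So for some $(x,y)$ the vector $\omega(x,y)$ is a nonzero multiple of $\lambda^\Sigma(x)$. Relabelling transfers the conclusion to every $x$.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $\cW$ be a vector space of functions on $[q]^M$, and let $w_1,\dots,w_M\ge0$ be integers with sum $w\le q$. Suppose that for each $j$ and each line $\ell$ in direction $j$, the members of $\cW$ supported on $\ell$ take arbitrary values at the points of $\ell$ with $x_j\le w_j$. Then $\dim\cW\ge w(1-w/q)q^{M-1}$.
\end{lemma}

\begin{proof}
Say that $x$ has type $j$ if $x_j\le w_j$ and $x_i>w_i$ for all $i\ne j$. The line in direction $j$ through such a point contains no point of another type. So each point that has a type admits a member of $\cW$ equal to one there and to zero at all other such points. Their number is
$\sum_jw_j\prod_{i\ne j}(q-w_i)\ge w(1-w/q)q^{M-1}$.
\end{proof}

\section{Rigidity of the order weights}

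Call a family $b=(b_\sigma(x))$, indexed by some orders $\sigma$ and all $x\in\cX$, \emph{admissible} if each $b_\sigma$ is constant along the lines in the direction of the last test of $\sigma$. The columns of $A$ are admissible.

\begin{prop}\label{prop:rigid}
Let $k<M!$ and $q>(k+2)^2$. If $g:\cX\to\LL^k$ and $x\mapsto A(x)g(x)$ is admissible, then $g$ is constant.
\end{prop}

\begin{proof}
The hypothesis is a homogeneous linear system in $g$, and the constants form a $k$-dimensional space of solutions. The state-wise model specializes the coefficients of the path-wise one, which cannot increase the rank. It therefore suffices to treat the state-wise model.

For a line $\ell$ in direction $i$, let $\rho_{\ell,u}$ be the propensity at level $u$ of ordering test $i$ after all the others, at the results that define $\ell$. This variable is a simple factor of $A_{\sigma,u}(x)$ when $x\in\ell$ and $\sigma$ ends with $i$. It occurs nowhere else in $A$.

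Fix a direction $j$. We show that $g$ is constant on every line in this direction. Choose a set $\Sigma$ of $k+1$ orders that contains one ending with $j$ and one ending with another test. Let $\Sigma_i$ consist of its orders that end with $i$, and write $N_i=|\Sigma_i|$ and $\lambda=\lambda^\Sigma$.

\emph{Step 1: $\lambda$ is generic along a line.}
Let $\ell$ be a line in direction $i$, let $h\ne i$, and suppose $\sigma_0\in\Sigma_h$. Let $\LL_h$ be the field generated by all indeterminates except the variables $\rho$ of lines in direction $h$. We claim that the $kq$ ratios
\begin{equation}\label{eq:ratios}
\lambda_\sigma(x)/\lambda_{\sigma_0}(x),\qquad \sigma\in\Sigma\setminus\{\sigma_0\},\quad x\in\ell,
\end{equation}
are algebraically independent over $\LL_h$. Column $u$ of the equation $\lambda(x)^\top A_\Sigma(x)=0$ is affine in $\rho_{\ell_h(x),u}$, and the coefficient of this variable is nonzero by Lemma~\ref{lem:minor}. Solving expresses $\rho_{\ell_h(x),u}$ through $\LL_h$ and the ratios. As $x$ ranges over $\ell$, the lines $\ell_h(x)$ are distinct. So the $kq$ ratios generate an extension that contains $kq$ independent variables, which proves the claim.

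For every $i$ some such $h$ exists. Hence the functions $\lambda_\sigma$, $\sigma\in\Sigma_i$, are linearly independent on any $N_i$ points of $\ell$.

\emph{Step 2: Functions supported on a line.}
Let $\cW$ be the $\LL$-space of functions $x\mapsto\lambda(x)^\top b(x)$, where $b=(b_\sigma)_{\sigma\in\Sigma}$ is admissible. Then
\[
\dim\cW\le(k+1)q^{M-1}.
\]
For a line $\ell$ in direction $i$, let $W_\ell$ be the subspace of functions supported on $\ell$. It contains the $N_i$ functions $\lambda_\sigma(x)\,\I(x\in\ell)$, $\sigma\in\Sigma_i$. We claim that these functions span $W_\ell$ when $\ell$ has direction $j$.

Otherwise the members of $W_\ell$ take arbitrary values at some $N_j+1$ points. By relabelling, the same holds at any $N_j+1$ points of any line in direction $j$. Apply Lemma~\ref{lem:slab} with $w_j=N_j+1$ and $w_i=N_i$ for $i\ne j$, using Step~1. Since $q>(k+2)^2$, it gives
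\[
\dim\cW\ge(k+2)\Big(1-\frac{k+2}{q}\Big)q^{M-1}>(k+1)q^{M-1},
\]
a contradiction.

\emph{Step 3: Differentiation.}
Fix a line $\ell$ in direction $j$, and fix $h\ne j$ and $\sigma_0\in\Sigma_h$. For $x\in\ell$ put
\[
z(x)=\big(\lambda_\sigma(x)/\lambda_{\sigma_0}(x)\big)_{\sigma\in\Sigma_j},\qquad
a_u=\big(A_{\sigma,u}(x)\big)_{\sigma\in\Sigma_j}.
\]
The vector $a_u$ does not depend on $x\in\ell$, and its entries lie in $\LL_h$. Apply the derivation $\partial=\rho_{\ell,u}\,\partial/\partial\rho_{\ell,u}$ to the admissible family $b=A_\Sigma g$. Then $\partial b$ is also admissible. Since $\lambda^\top A_\Sigma=0$,
\[
\lambda(x)^\top\partial b(x)=\lambda(x)^\top\big(\partial A_\Sigma(x)\big)g(x)
=\I(x\in\ell)\,g_u(x)\sum_{\sigma\in\Sigma_j}\lambda_\sigma(x)A_{\sigma,u}(x).
\]
This function belongs to $W_\ell$. By Step~2 and Lemma~\ref{lem:minor}, there is $\psi_u\in\LL^{\Sigma_j}$ with $g_u(x)=z(x)^\top\psi_u/z(x)^\top a_u$ on $\ell$. Fix $\sigma_1\in\Sigma_j$. Subtracting a multiple of $a_u$ from $\psi_u$, we may write
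\begin{equation}\label{eq:gu}
g_u(x)=\beta_u+\frac{z(x)^\top\psi_u}{z(x)^\top a_u}\quad(x\in\ell),\qquad \beta_u\in\LL,\quad \psi_{u,\sigma_1}=0 .
\end{equation}
If $N_j=1$, then $\psi_u=0$ and we are done.

\emph{Step 4: The poles cannot cancel.}
Let $N_j\ge2$, and let $Z=(Z_\sigma)_{\sigma\in\Sigma_j}$ be new variables. The rational functions
\[
1\qquad\text{and}\qquad Z_\sigma/Z^\top a_u\quad(\sigma\in\Sigma_j\setminus\{\sigma_1\},\ u\in[k])
\]
are linearly independent over $\LL_h$. Indeed, the forms $Z^\top a_u$ are pairwise nonproportional by Lemma~\ref{lem:minor}. In any linear relation, each form must therefore divide its own numerator. That numerator omits $Z_{\sigma_1}$, whereas $Z^\top a_u$ involves it, so the numerator is zero.

There are $r=1+k(N_j-1)\le q$ of these functions. For linearly independent rational functions $f_1,\dots,f_r$, the determinant $\det(f_s(Z^{(t)}))$ in $r$ independent sets of variables is nonzero, by induction and expansion along a column. By Step~1, the entries of the vectors $z(x)$, $x\in\ell$, are algebraically independent over $\LL_h$. So after the substitution $Z=z(x)$ our functions are linearly independent over $\LL$, as functions of $x\in\ell$.

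Finally, admissibility of row $\sigma_1$ says that $\sum_ua_{u,\sigma_1}g_u(x)$ is constant on $\ell$. Inserting \eqref{eq:gu} gives $a_{u,\sigma_1}\psi_u=0$, so $\psi_u=0$ for every $u$. Thus $g$ is constant on $\ell$. Since $j$ and $\ell$ were arbitrary, $g$ is constant.
\end{proof}

\section{Proofs of the identification results}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Consider the admissible families $b=(b_\sigma(x))_{\sigma\in\Ord}$ over $\LL$ that satisfy
\begin{equation}\label{eq:sys}
\lambda^\Sigma(x)^\top b_\Sigma(x)=0\qquad\text{for all }x\text{ and all }|\Sigma|=k+1 .
\end{equation}
By Lemma~\ref{lem:minor}, the values of $b(x)$ on any $k$ rows determine the others through \eqref{eq:sys}. Thus \eqref{eq:sys} says exactly that $b(x)$ lies in the column space of $A(x)$. By Proposition~\ref{prop:rigid}, the admissible solutions are the families $Ag$ with constant $g\in\LL^k$.

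By Lemma~\ref{lem:kernel}, this linear system can be written with coefficients in $\KK$. Its solution space therefore has a basis with entries in $\KK$. In other words, there is an invertible matrix $G$ over $\LL$, not depending on $x$, such that every $A(x)G$ has entries in $\KK$. These matrices have full column rank, so \eqref{eq:AP} shows that
\begin{equation}\label{eq:Ptilde}
\widetilde P(x,y)=G^{-1}P(x,y)\in\KK^k\qquad\text{for all }(x,y).
\end{equation}

Write $T_j=\tau_j^\top\widetilde P$, where $\tau_j=G^\top(\pi_u(j\mid\emptyset))_{u\in[k]}$. Marginalizing gives
\begin{equation}\label{eq:first}
F_{(j)}(x_j,y)=\tau_j^\top\widetilde P(x_j,y).
\end{equation}
The $k\times2q$ matrix $(P_u(x_j,y))$ has rank $k$, because its entries are sums of disjoint sets of indeterminates. So \eqref{eq:first} determines $\tau_j$, and the entries of $\tau_j$ lie in the field $\QQ(F)$ generated by all entries of $F$. Hence $T(x,y)\in\QQ(F)$.

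Clearing denominators gives \eqref{eq:rat} as a polynomial identity, with $D(F)\ne0$ in $\LL$. Being a polynomial identity, it holds at every parameter value. Choose a homogeneous component of $D$, of degree $d$ say, that is nonzero at $F$. Comparing degrees in $P$ shows that the identity persists for this component and the components of $R_{x,y}$ of degree $d+1$. By scaling, this choice of $D$ is nonzero almost everywhere on $\Theta_k$.

For the last statement, take a set $\Sigma$ of $k$ orders. Lemma~\ref{lem:kernel}, applied with $k-1$ levels, gives a homogeneous $H$ that vanishes on $F(\Theta_{k-1})$. With $k$ levels, $A_\Sigma(x)$ is invertible. The $2kq^M$ entries $F_\sigma(x,y)$, $\sigma\in\Sigma$, then generate all entries of $P$ over the field of the propensities, so they are algebraically independent. Thus $H(F)\ne0$ almost everywhere on $\Theta_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
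Let $\KK_m$ be generated by the entries of the $F_\sigma$ with $|\sigma|\le m$. For $|B|=m$, the orderings of $B$ satisfy \eqref{eq:AP} with $m$ tests and with the algebraically independent marginals $P_u(x_B,y)$. By \eqref{eq:Ptilde}, there is an invertible $G_B$ such that $G_B^{-1}P(x_B,y)$ has entries in $\KK_m$.

Suppose that $B$ and $B'$ share a test $j$. Both $G_B^{-1}P(x_j,y)$ and $G_{B'}^{-1}P(x_j,y)$ are matrices of rank $k$ over $\KK_m$, so $G_B^{-1}G_{B'}$ has entries in $\KK_m$. Any two sets of size $m\ge2$ are joined by a chain of overlapping ones, so a single $G$ serves for all $B$. Now \eqref{eq:first} gives $\tau_j\in\KK_m^k$ for every $j$, and hence $T(x_B,y)\in\KK_m$. Clear denominators as before. The value of a policy that orders at most $m$ tests depends only on these marginals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
In the discrete model, let $P_*$ be the $k\times k$ matrix with columns $P((i,\dots,i),1)$, $i\in[k]$. By \eqref{eq:Ptilde}, $P_*^{-1}P(x,y)=\widetilde P_*^{-1}\widetilde P(x,y)$ has entries in $\KK$. This gives polynomial identities
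\begin{equation}\label{eq:grid}
D_0(F)\,P(x,y)=P_*\,R^0_{x,y}(F),
\end{equation}
where $D_0$ and the vectors $R^0_{x,y}$ involve only complete records, and $D_0(F)\ne0$ in $\LL$. The values of a continuous model on a grid satisfy \eqref{eq:AP}, and hence \eqref{eq:grid}.

Let $(P',\pi')$ be another continuous model with the same law of the record, padded with zeros if it has fewer levels. By continuity, the two models have the same $F$ at every point. By (ii), there are points $\xi_1,\dots,\xi_k$ for which the matrix $P_*=(P(\xi_i,1))_{i\le k}$ is invertible. Put $P'_*=(P'(\xi_i,1))_{i\le k}$. Given any point $\xi$, use (i) to choose grids with $D_0\ne0$ whose first $k+1$ diagonal points tend to $\xi_1,\dots,\xi_k,\xi$. Apply \eqref{eq:grid} to both models, eliminate $R^0/D_0$, and pass to the limit. This gives
\[
P'(\xi,y)=P'_*P_*^{-1}P(\xi,y)\qquad\text{for all }(\xi,y).
\]
Thus $T_j$ and $T'_j$ are both linear combinations of $P_1,\dots,P_k$. They have the same marginal $F_{(j)}$, so they coincide by (ii).

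The strictly positive continuous models form an open subset of a closed affine subspace of a Banach space. On a fixed grid, their values can be perturbed freely, subject only to $\sum_j\pi_u(j\mid\emptyset)=1$; for $P$, use bumps with integral zero. By scaling, $D_0(F)$ does not vanish identically under this constraint. So $D_0\ne0$ on that grid is an open and dense condition, as is (ii). Intersecting over all rational grids gives a residual set.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonid}}

Put $K=M!$. Let $\bar A(x)$ and $\bar P(x,y)$ be the parts of $A$ and $P$ that belong to the levels $u\le K$. For almost every $\theta$, the parameter is interior and every $\bar A(x)$ is invertible.

\emph{A family that preserves complete records.}
Take a small vector $\eta=(\eta_{\ell,u})$, indexed by all lines $\ell$ and all $u\le K$. For $\ell$ in direction $j$, multiply by $\exp(\eta_{\ell,u})$ the propensities at level $u$ of ordering $j$ after all other tests, at the results that define $\ell$. Call the new matrix $\bar A^\eta$, and replace $\bar P$ by
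\[
\bar P^\eta(x,y)=\bar A^\eta(x)^{-1}\bar A(x)\bar P(x,y).
\]
Leave everything else unchanged, and denote the result by $\theta^\eta$. It has the same $F_\sigma$ as $\theta$ for every $\sigma\in\Ord$. Let $\Psi(\eta)$ collect its remaining entries of $F$. Their number is
\begin{equation}\label{eq:count}
2\sum_{m=1}^{M-1}\frac{M!}{(M-m)!}\,q^m\le2K(1+1/q)\,q^{M-1}.
\end{equation}
If $\Psi(\eta)=\Psi(0)$, then $P^\eta$ has total mass one, because its mass equals the sum of all entries of $F_{(1)},\dots,F_{(M)}$. In that case $\theta^\eta$ lies in $\Theta_k$ and gives the same law of the record as $\theta$.

The entries of $d\Psi(0)$ are rational functions of $\theta$, so its rank is maximal for almost every $\theta$. The rank is unchanged by rescaling $P$, and $(\theta^\eta)^{\eta'}=\theta^{\eta+\eta'}$. For such $\theta$, the map $\Psi$ therefore has constant rank near $0$. Its level set through $0$ is locally a manifold with tangent space $\ker d\Psi(0)$.

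\emph{The regression function moves.}
Let $\Lambda(\eta)(x)=\log\{T^\eta(x,1)/T^\eta(x,0)\}$, where $T^\eta=\sum_uP_u^\eta$. Differentiation gives
\[
\big(d\Lambda(0)\,\eta\big)(x)=-\sum_{j=1}^M\sum_{u\le K}v_{j,u}(x)\,\zeta_u(x)\,\eta_{\ell_j(x),u},
\]
where
\[
v_{j,u}(x)=\sum_{\sigma\text{ ends with }j}\big(\mathbf 1^\top\bar A(x)^{-1}\big)_\sigma\,A_{\sigma,u}(x),
\qquad
\zeta_u(x)=\frac{P_u(x,1)}{T(x,1)}-\frac{P_u(x,0)}{T(x,0)} .
\]
Each $v_{j,u}(x)$ is a nonzero rational function of the propensities. To see this, start from an interior point at which $\bar A(x)$ is invertible. Shrink the last-step propensities of each level by a common factor, so that all column sums of $\bar A(x)$ become equal. Then $\mathbf 1^\top\bar A(x)^{-1}$ is a positive constant vector, and $v_{j,u}(x)>0$.

The numbers $\zeta_u(x)$, for $u\le K-1$ and $x\in\cX$, fill an open set as $P$ varies. So for almost every $\theta$ and every line $\ell$ in direction $j$, all square submatrices of $(v_{j,u}(x)\zeta_u(x))_{x\in\ell,\,u\le K-1}$ are nonsingular. Lemma~\ref{lem:slab} thus applies to the range of $d\Lambda(0)$ with any $w_j\le K-1$. Since $M\ge3$ and $K\ge6$, we can choose these with sum $2K+1$. As $q>(2K+1)^2+2K$,
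\[
\operatorname{rank}d\Lambda(0)\ge(2K+1)\Big(1-\frac{2K+1}{q}\Big)q^{M-1}>2K(1+1/q)\,q^{M-1}.
\]
By \eqref{eq:count}, this exceeds the rank of $d\Psi(0)$. Hence $d\Lambda(0)$ does not vanish on $\ker d\Psi(0)$, and $\Lambda$ is not constant on the level set near $0$. This gives the required $\theta'$.

\emph{Regret.}
Let $m$ and $m'$ be the two regression functions. The prediction of any policy $\mathbf d$ is a function $\widehat y(X)$. Comparison with the policy that orders every test gives $\Reg_\theta(\mathbf d)\ge\EE_\theta\{\widehat y(X)-m(X)\}^2-C$, and similarly for $\theta'$. Therefore
\[
\Reg_\theta(\mathbf d)+\Reg_{\theta'}(\mathbf d)\ge\frac12\sum_x\min\{T(x),T'(x)\}\,\{m(x)-m'(x)\}^2-2C .
\]
The right side is positive for small $C$. A learned policy has the same distribution under $\theta$ and $\theta'$, so its two expected regrets cannot both tend to zero. \qed

\section{Proofs for the estimators}

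Let $\Err_{\mathbf d}(x,y)\in[0,1+C]$ denote the loss plus cost of policy $\mathbf d$.\footnote{If the positive part of $\widehat T$ vanishes on a state, or identically, the choice made there is arbitrary.} Since $\widehat{\mathbf d}$ minimizes $\int\Err_{\mathbf d}\,\widehat T_+$,
\begin{equation}\label{eq:regret}
\Reg(\widehat{\mathbf d})\le\int\big(\Err_{\widehat{\mathbf d}}-\Err_{\mathbf d^*}\big)\big(T-\widehat T_+\big)\le(1+C)\,\|\widehat T-T\|_{L_1}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Take an interior $\theta$ at which the conclusions of Theorem~\ref{thm:id} hold. The map $R/D$ is smooth near $F$, so the delta method and \eqref{eq:regret} give part~1.

The finitely many contrasts are continuous in $T$. If optimal actions are unique, all testing decisions are therefore correct whenever $\widehat F$ lies in a fixed neighborhood of $F$. By Hoeffding's inequality, this fails with exponentially small probability. When the decisions are correct, the regret equals $\EE\{\widehat m_B(X_B)-m_B(X_B)\}^2$, where $B$ is the terminal set of tests and the expectation is over a new patient. This is $O_p(n^{-1})$, which proves part~2.

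Finally, $F(\Theta_{k-1})$ is compact and does not contain $F$, while $\widehat F-F=O_p(n^{-1/2})$. This proves part~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
By \eqref{eq:AP}, the range of $\bF_i(z)$ is contained in the span of the restrictions of $P_1,\dots,P_k$ to the corresponding line. If $\kappa>0$, the range has dimension $k$ and equals this span. Hence $\Pi_iT_j=T_j$ for all $i$, and
\[
\cL_jT_j=(0,\dots,0,F_{(j)}).
\]
If $\gamma>0$, this equation determines $T_j$.

\emph{Perturbation.} On each line, omitting indices,
\[
\|(I-\widehat\Pi)\bF\|_{\rm op}\le s_{k+1}(\widehat\bF)+\delta\le2\delta .
\]
Both projections have rank $k$, so $\|\widehat\Pi-\Pi\|_{\rm op}=\|(I-\widehat\Pi)\Pi\|_{\rm op}\le2\delta/\kappa$. It follows that $\|\widehat\cL_j-\cL_j\|_{\rm op}\le2\sqrt M\,\delta/\kappa\le\gamma/2$, and therefore $\|\widehat\cL_jf\|\ge\gamma\|f\|/2$ for all $f$. The least squares solution then satisfies
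\[
\|\widehat T_j-T_j\|\le\frac2\gamma\,\big\|(0,\dots,0,\widehat F_{(j)})-\widehat\cL_jT_j\big\|
\le\frac2\gamma\Big(\delta+\frac{2\sqrt M\,\delta}{\kappa}\|T_j\|\Big).
\]
Sum over $j$, use $0\le T_j\le T$, and apply \eqref{eq:regret}.

\emph{Genericity.} Let the tests be discrete with $q\ge k$. The matrix $\bF_j(z)$ is the product of a $2q\times k$ block of $P$ and a transposed $(M-1)!\times k$ block of $A$. Both have rank $k$ almost everywhere, the second by Lemma~\ref{lem:minor}. So $\kappa>0$.

Suppose that $\cL_jf=0$. Then for each $i$ we have $f(x,y)=\alpha_i(x_{-i})^\top P(x,y)$ for some vector-valued function $\alpha_i$. Take $i\ne1$, fix all coordinates other than $s=x_1$ and $t=x_i$, and write $\alpha_1=\alpha(t)$ and $\alpha_i=\alpha'(s)$. These satisfy the linear system
\[
\{\alpha(t)-\alpha'(s)\}^\top P(s,t,y)=0\qquad\text{for all }s,t,y .
\]
For the special choice $P_u(s,t,0)=\I(s=u)$ and $P_u(s,t,1)=\I(t=u)$, the system gives $\alpha_u(t)=\alpha'_u(u)$ and $\alpha'_u(s)=\alpha_u(u)$. Its only solutions are then common constants. These are solutions for every $P$, so the rank is maximal at this choice, and the same conclusion holds for almost every $P$. Thus $\alpha_1$ depends on no coordinate, and $f=\alpha_1^\top P$. The marginal matrix $(P_u(x_j,y))$ has rank $k$ almost everywhere, so $\Gamma_jf=0$ forces $f=0$. Hence $\cL_j$ is injective and, the dimension being finite, $\gamma>0$.
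\end{proof}

\end{document}
```

One macro is missing from the preamble above: add `\newcommand{\Err}{\mathcal{E}}` before compiling.
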